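\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic,mdframed,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bex}{B_{\text{exact}}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Trade-off Between Error and Breakpoints for First-Order Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
First-order loss functions usually enter stochastic optimization models through piecewise linear approximations, whose accuracy is paid for in breakpoints. Takazawa (2023) quantified this cost for three greedy partition algorithms. On an interval of width $W$, they reach an error of order $\epsilon$ with $O(\sqrt{W/\epsilon})$ breakpoints, with explicit constants, and one of them is optimal.

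This study gives a short proof of these guarantees. It rests on one identity: the error contributed by an interval is the smaller of the expected surplus and the expected shortage on that interval. Every required property of the error can be read off this formula, and one application of the Cauchy--Schwarz inequality then counts the breakpoints for both continuous and discrete distributions. The argument also lowers the discrete coefficient of the optimal algorithm from $1$ to $1/\sqrt2$. Two examples show that this coefficient and the continuous coefficient $1/2$ are best possible.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many stochastic optimization models contain the function
\[
f_X(s)=\E[\min(s,X)],
\]
where $s$ is a decision and $X$ is a random variable. If $s$ is a stock level and $X$ is a demand, then $f_X(s)$ is the expected sales. The expected surplus $s-f_X(s)$ and the expected shortage $\E[X]-f_X(s)$ are the first-order loss functions of inventory control.

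Before $f_X$ can appear in a mixed-integer linear program, it must be replaced by a piecewise linear function. Each breakpoint enlarges the program, so a modeler wants to know beforehand how many breakpoints a given accuracy requires. \citet{takazawa} answered this question by analyzing three greedy algorithms. The main result of that paper (its Theorems 4.1--4.4) has three parts: an error guarantee, the optimality of one algorithm, and upper bounds on the number of breakpoints.

Our aim is to prove all three parts more simply. The results are as follows.
\begin{enumerate}
\item We express the error on an interval as the minimum of two integrals of nonnegative functions (Lemma~\ref{lem:min}). This one-line identity replaces the original error analysis, which passes through concavity and Jensen's inequality, conditional distributions, a case analysis of the error curve, a reduction to two conditional means, and a separate monotonicity lemma.
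\item We prove the three guarantees (Theorems~\ref{thm:error}--\ref{thm:count}). Optimality needs no induction, and one count serves all the algorithms and both types of distribution. Each bound is at least as strong as the original.
\item As a by-product, we close the gaps between the upper and lower coefficients in \citet{takazawa} (Theorem~\ref{thm:lower}).
\end{enumerate}

We now review the related work, beginning with studies that fix the number of breakpoints. The approximation used here, which replaces $X$ by its conditional means on intervals, is that of \citet{rossi}. They showed that its segments are tangent to the loss function and that its error peaks at a breakpoint, and they computed minimax partitions for the normal distribution.

Among studies that fix the error, \citet{burkard} approximate a convex function with slope increase $D$ on an interval of length $T$ in at most $\sqrt{9DT/(8\epsilon)}$ iterations of the Sandwich algorithm; see also \citet{rote}. The square-root rate, and the control of the error by length times change of slope, are thus classical. Greedy left-to-right constructions appear in \citet{rebennack} and \citet{codsi}. \citet{duguet} derive lower bounds from sets of points that cannot share a linear piece, a principle that we also use.

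The closest work is \citet{takazawa}, which contains the only earlier proof of these guarantees that we know. The algorithms, the properties of the error collected in Theorem~\ref{thm:delta}, the idea of charging each interval for its probability and its length, and the discrete example in Section~5 all come from there. Our treatment of discrete distributions joins adjacent intervals, as in the familiar analysis of Next Fit in bin packing \citep{johnson}. No cited result is used in the proofs.

The next section fixes the setting and describes the organization.

\section{Research Setting and Outline}

\subsection{Scope and Setting}

We consider the following problem.
\begin{mdframed}
\begin{description}
\item[Input:] a random variable $X$, a bounded interval $(a,b]$, and $\epsilon>0$.
\item[Task:] Cut $(a,b]$ into $n$ intervals, and form $\tilde X$ by replacing $X$ with its conditional mean on each of them and on the two tails.
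\item[Evaluation:] the number $n$ and the error
\[
e_{X,\tilde X}\coloneqq\sup_{s\in(a,b]}|f_{\tilde X}(s)-f_X(s)|.
\]
\end{description}
\end{mdframed}
General first-order loss functions reduce to this case, because
\[
\E[\max(a_1s+b_1X+c_1,\ a_2s+b_2X+c_2)]=a_1s+c_1+b_2\E[X]-f_Y(s')
\]
for $Y=(b_2-b_1)X$ and $s'=(a_1-a_2)s+c_1-c_2$.

\subsection{Structure of the Paper}

Section~3 derives the error formula, and Section~4 applies it to the algorithms. These two sections form the whole proof of the main result. Section~5 gives matching lower bounds, and Section~6 concludes.

\subsection{Notation and Assumptions}

Throughout, $\E|X|<\infty$ and $r^+=\max(r,0)$. For an interval $I$ of any type, $|I|$ is its length, and
\[
p(I)=\Pr(X\in I),\qquad \E_I[Y]=\E[Y\mathbf 1_{\{X\in I\}}],\qquad \mu_I=\E[X\mid X\in I].
\]
If $p(I)=0$, we let $\mu_I$ be any point of $I$, so that $p(I)\mu_I=\E_I[X]$ always holds. We put $W=b-a$ and $P=p((a,b])$. We assume $P>0$; otherwise each algorithm returns one interval with zero error.

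The set $Z$ of permitted cut points depends on the type of $X$.
\begin{itemize}
\item In the \emph{continuous} case, $X$ has no atoms and $Z=(a,b]$.
\item In the \emph{discrete} case, $X$ takes finitely many values in $(a,b]$, and $Z$ consists of these values together with $b$.
\end{itemize}
These cover the two settings of \citet[Section~4.1]{takazawa}. In the continuous case, that paper also assumes full support and a continuous, strictly increasing bound function. We do not need these assumptions.

\section{Analysis of Approximation Error}

This section describes the approximation induced by a partition and computes its error.

\subsection{Piecewise Linear Approximation Framework}

A partition is given by cut points $a=t_0<t_1<\dots<t_n=b$. Write $I_j=(t_{j-1},t_j]$ for $1\le j\le n$, and let $I_0=(-\infty,a]$ and $I_{n+1}=(b,\infty)$. The induced random variable $\tilde X$ equals $\mu_{I_j}$ when $X\in I_j$. Hence
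\begin{equation}\label{eq:sums}
f_{\tilde X}(s)=\sum_{j=0}^{n+1}p(I_j)\min(s,\mu_{I_j}),
\qquad
f_X(s)=\sum_{j=0}^{n+1}\E_{I_j}[\min(s,X)].
\end{equation}
The function $f_{\tilde X}$ is continuous and piecewise linear, with one breakpoint for each interval of positive probability. It therefore has at most $n$ breakpoints in $(a,b]$.

\subsection{Analysis of Approximation Error}

Define the expected surplus and the expected shortage on an interval $I$ by
\[
u_I(s)=\E_I[(s-X)^+],\qquad v_I(s)=\E_I[(X-s)^+],
\]
and let
\[
\delta_I(s)=\min\bigl(u_I(s),v_I(s)\bigr),\qquad \Delta(I)=\sup_{s\in\R}\delta_I(s).
\]
If $s\notin I$, then $I$ lies on one side of $s$, so $\delta_I(s)=0$. The following identity compares the two sums in \eqref{eq:sums} term by term.

\begin{lemma}\label{lem:min}
For every interval $I$ and every $s\in\R$,
\[
p(I)\min(s,\mu_I)-\E_I[\min(s,X)]=\delta_I(s).
\]
\end{lemma}
\begin{proof}
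The first term is $\min(\E_I[s],\E_I[X])$. Subtracting $\E_I[\min(s,X)]$ from its two entries gives $u_I(s)$ and $v_I(s)$.
\end{proof}

All that we need about the error now follows from the form of $\delta_I$.

\begin{theorem}\label{thm:delta}
For every partition, $e_{X,\tilde X}=\max_{1\le j\le n}\Delta(I_j)$. Moreover, for intervals $I\subseteq I'\subseteq(a,b]$:
\begin{enumerate}
\item[(i)] $\Delta(I)=\E_I[(\mu_I-X)^+]$;
\item[(ii)] $0\le\Delta(I')-\Delta(I)\le W\,(p(I')-p(I))$;
\item[(iii)] $\Delta(I)\le p(I)\,|I|/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:sums} and Lemma~\ref{lem:min}, $f_{\tilde X}-f_X=\sum_j\delta_{I_j}$. The $j$-th term is nonnegative and vanishes outside $I_j$, which gives the first claim.

(i) The function $u_I$ is nondecreasing, $v_I$ is nonincreasing, and they agree at $\mu_I$. So their minimum is largest there.

(ii) For $s,X\in(a,b]$, the integrands $(s-X)^+$ and $(X-s)^+$ lie in $[0,W]$. Passing from $I$ to $I'$ thus increases both integrals, and hence their minimum, by an amount between $0$ and $W(p(I')-p(I))$.

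(iii) Let $I$ have endpoints $x\le y$. For $s\in I$, let $p_-$ and $p_+$ be the probabilities of the parts of $I$ below and above $s$. Then $u_I(s)\le(s-x)p_-$ and $v_I(s)\le(y-s)p_+$, so
\[
\delta_I(s)\le\sqrt{u_I(s)v_I(s)}\le\sqrt{p_-p_+}\,\sqrt{(s-x)(y-s)}\le\frac{p(I)}2\cdot\frac{|I|}2.\qedhere
\]
\end{proof}

\section{Partition Algorithms}

In this section, we prove the guarantees for the algorithms of \citet{takazawa}. They use one of the bound functions
\[
\Bex(I)=\E_I[(\mu_I-X)^+],\qquad B_{1/4}(I)=\frac{p(I)|I|}{4},\qquad B_{1/8}(I)=\frac{p(I)|I|}{8}.
\]
Set $M=2$ for $B=B_{1/8}$ and $M=1$ otherwise. By Theorem~\ref{thm:delta}, $\Bex=\Delta$, and each of the three functions satisfies
\begin{equation}\label{eq:sandwich}
\Delta(I)\le M B(I)\le \frac{p(I)|I|}{4}.
\end{equation}

Algorithm~\ref{alg} makes each interval as long as the tolerance permits. It restates the original procedure, including the fallback step for discrete distributions, and it stops on reaching $b$.

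\begin{algorithm}[ht]
\caption{Partition Algorithm \citep{takazawa}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $B\in\{\Bex,B_{1/4},B_{1/8}\}$, $(a,b]$, $Z$, $\epsilon>0$
\STATE $t_0\leftarrow a$, $j\leftarrow0$
\WHILE{$t_j<b$}
\STATE $j\leftarrow j+1$
\STATE $t_j\leftarrow$ the largest $y\in Z$ with $y>t_{j-1}$ and $B((t_{j-1},y])\le\epsilon$
\STATE if there is no such $y$, $t_j\leftarrow\min\{y\in Z: y>t_{j-1}\}$ \hfill(fallback)
\ENDWHILE
\RETURN $n=j$ and the cut points $t_0,\dots,t_n$
\end{algorithmic}
\end{algorithm}

Section~4.1 checks that the algorithm is well defined and that the fallback occurs only for discrete $X$.

\begin{theorem}\label{thm:error}
The output satisfies $e_{X,\tilde X}\le\epsilon$ for $B\in\{\Bex,B_{1/4}\}$, and $e_{X,\tilde X}\le2\epsilon$ for $B=B_{1/8}$.
\end{theorem}
\begin{proof}
A fallback interval contains at most one value of $X$, so $\Delta(I_j)=0$. Every other interval has $\Delta(I_j)\le MB(I_j)\le M\epsilon$ by \eqref{eq:sandwich}.
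\end{proof}

It remains to prove optimality and to bound $n$. Table~\ref{tab:C} lists the coefficients that we obtain.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Algorithm & error & \multicolumn{2}{c}{coefficient $C$}\\
 & & continuous & discrete\\
\midrule
$\Bex$ & $\epsilon$ & $1/2$ & $1/\sqrt2$\\
$B_{1/4}$ & $\epsilon$ & $1/2$ & $1$\\
$B_{1/8}$ & $2\epsilon$ & $1/(2\sqrt2)$ & $1/\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Coefficients in Theorem~\ref{thm:count}. They agree with those of \citet{takazawa}, except that the discrete entry for $\Bex$ is $1$ there.}\label{tab:C}
\end{table}

\subsection{Finding the Next Point}

In the discrete case $Z$ is finite, so every step is defined and the algorithm stops. In the continuous case, $y\mapsto B((t_{j-1},y])$ is continuous (for $\Bex$, by Theorem~\ref{thm:delta}(ii)) and tends to $0$ as $y\downarrow t_{j-1}$. Hence the largest $y$ exists, and
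\begin{equation}\label{eq:full}
B(I_j)=\epsilon\qquad\text{if $X$ is continuous and } t_j<b.
\end{equation}
Such an interval has length at least $4\epsilon$ by \eqref{eq:sandwich}, so the algorithm again stops.

In both cases, with or without the fallback, the choice of $t_j$ gives
\begin{equation}\label{eq:greedy}
B((t_{j-1},y])>\epsilon\qquad\text{for all } y\in Z \text{ with } y>t_j.
\end{equation}

\subsection{Optimality}

\begin{theorem}\label{thm:opt}
For $B=\Bex$, the output has the fewest intervals among all partitions with error at most $\epsilon$.
\end{theorem}
\begin{proof}
Take any partition with error at most $\epsilon$. We may assume that its right endpoints lie in $Z$: in the discrete case, moving each cut left to the nearest point of $Z\cup\{a\}$ and deleting empty intervals leaves $\tilde X$ unchanged.

Each of the $n$ disjoint output intervals $I_j$ contains one of these right endpoints. Otherwise, the competing interval that contains $t_j$ would end at some $y\in Z$ with $y>t_j$ and would include $(t_{j-1},y]$. Its error would then exceed $\epsilon$, by \eqref{eq:greedy} and Theorem~\ref{thm:delta}(ii).
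\end{proof}

\subsection{Upper Bounds of Breakpoints}

\begin{theorem}\label{thm:count}
With $C$ as in Table~\ref{tab:C}, the output satisfies
\[
n\le\left\lceil C\sqrt{\frac{PW}{\epsilon}}\,\right\rceil\le C\,\frac{1+P}{2}\sqrt{\frac{W}{\epsilon}}+1.
\]
\end{theorem}
\begin{proof}
The second inequality follows from $\sqrt P\le(1+P)/2$. For the first, we may assume $n\ge2$. We choose intervals $J_1,\dots,J_{n-1}$ with
\[
B(J_j)\ge\epsilon,\qquad \sum_j p(J_j)\le\alpha P,\qquad \sum_j|J_j|<\beta W,
\]
as follows.
\begin{enumerate}
\item[(a)] For continuous $X$, take $J_j=I_j$ and use \eqref{eq:full}. Here $\alpha=\beta=1$.
\item[(b)] For discrete $X$, take $J_j=I_j\cup I_{j+1}$ and use \eqref{eq:greedy}. Here $\alpha=\beta=2$.
\item[(c)] For discrete $X$ and $B=\Bex$, shrink these intervals to $J_j=[z_j,z_{j+1}]$, where $z_j=\min(Z\cap I_j)$. Since $(t_{j-1},z_j)$ has probability zero, \eqref{eq:greedy} gives $\Delta(J_j)=\Delta((t_{j-1},z_{j+1}])>\epsilon$. The lengths add up to $z_n-z_1<W$, so $\alpha=2$ and $\beta=1$.
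\end{enumerate}
The length bound is strict in (a) and (b) because $I_n$ is used fewer than $\beta$ times. By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\[
2(n-1)\sqrt{M\epsilon}\le\sum_{j=1}^{n-1}\sqrt{p(J_j)\,|J_j|}<\sqrt{\alpha\beta PW}.
\]
Thus $n-1<C\sqrt{PW/\epsilon}$ with $C=\frac12\sqrt{\alpha\beta/M}$, which gives Table~\ref{tab:C}.
\end{proof}

Choices (a) and (b) already yield Theorems 4.3 and 4.4 of \citet{takazawa}, including their dependence on $P$. Choice (c) is needed only for the improved coefficient.

\begin{remark}
For an arbitrary integrable $X$, some partition with error at most $\epsilon$ has $n\le\lceil\sqrt{PW/\epsilon}\,\rceil$. Indeed, intervals of length at most $4\epsilon$ achieve this error, so a partition with the fewest intervals exists. No two of its adjacent intervals can be merged, so $\Delta(I_j\cup I_{j+1})>\epsilon$ and the count with choice (b) applies.
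\end{remark}

\section{Lower Bounds of the Breakpoints}

In this section, we show that neither coefficient for $\Bex$ can be reduced, however the partition is chosen. Table~\ref{tab:lower} compares the result with the earlier ranges.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Continuous & Discrete\\
\midrule
\citet{takazawa} & between $\sqrt2/4$ and $1/2$ & between $1/\sqrt2$ and $1$\\
Theorems~\ref{thm:count} and~\ref{thm:lower} & $1/2$ & $1/\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Worst-case coefficient of $\sqrt{W/\epsilon}$ for the minimum number of intervals.}\label{tab:lower}
\end{table}

\begin{theorem}\label{thm:lower}
Fix $(a,b]$, $\epsilon>0$ and $P\in(0,1]$. There are a discrete and a continuous random variable, each with probability $P$ on $(a,b]$, for which every partition with error at most $\epsilon$ satisfies
\[
n\ge\left\lceil\sqrt{\frac{PW}{2\epsilon}}\,\right\rceil-1\quad\text{(discrete)},
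\qquad
n\ge\left\lceil\frac12\sqrt{\frac{PW}{\epsilon}}\,\right\rceil\quad\text{(continuous)}.
\]
\end{theorem}
\begin{proof}
In each case we choose an integer $N$, and the claim is trivial if $N=0$. Otherwise, divide $(a,b]$ into $N$ half-open blocks of length $h=W/N$, and give each block probability $P/N$. Place the remaining probability in $(b,b+1]$, as an atom or uniformly according to the case.

\emph{Discrete case.} Let $N=\lceil\sqrt{PW/(2\epsilon)}\,\rceil-1$, and put the probability of each block at its right endpoint. By Theorem~\ref{thm:delta}(i), the closed interval between two adjacent atoms has
\[
\Delta=\frac PN\cdot\frac h2=\frac{PW}{2N^2}>\epsilon.
\]
By Theorem~\ref{thm:delta}(ii), no interval of the partition contains two of these atoms. Hence $n\ge N$.

\emph{Continuous case.} Let $N=\lceil\frac12\sqrt{PW/\epsilon}\,\rceil-1$, so that $PW/(4N^2)>\epsilon$. Spread the probability of each block uniformly over its two end pieces of length $\eta<h/2$. The conditional mean of a block is its midpoint, so for small $\eta>0$ each block has
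\[
\Delta=\frac{P}{2N}\cdot\frac{h-\eta}{2}=\frac{PW}{4N^2}-\frac{P\eta}{4N}>\epsilon.
\]
By Theorem~\ref{thm:delta}(ii), the partition has a cut in the interior of every block. Hence $n\ge N+1$.
\end{proof}

\begin{remark}
The discrete example is that of \citet[Section~5]{takazawa}, where $P=1$, with one correction. There $N$ is chosen above $\sqrt{W/(2\epsilon)}$, whereas the inequality $W/(2N^2)>\epsilon$ requires $N$ below this value. The leading coefficient is unaffected.
\end{remark}

\section{Conclusions}

We reproved the error, optimality and breakpoint guarantees of \citet{takazawa} from a single formula for the error on an interval. The same formula determines the worst case. Given $P$, $W$ and $\epsilon$, the largest number of intervals that a continuous distribution can require is exactly $\lceil\frac12\sqrt{PW/\epsilon}\,\rceil$. For discrete distributions, it is $\lceil\sqrt{PW/(2\epsilon)}\,\rceil$ or one less.

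\begin{thebibliography}{8}

\bibitem[{Burkard et~al.(1991)}]{burkard}
Burkard, R.E., Hamacher, H.W., Rote, G., 1991.
Sandwich approximation of univariate convex functions with an application to separable convex programming.
Naval Research Logistics 38, 911--924.

\bibitem[{Codsi et~al.(2025)}]{codsi}
Codsi, J., Ngueveu, S.U., Gendron, B., 2025.
LinA: a faster approach to piecewise linear approximations using corridors and its application to mixed-integer optimization.
Mathematical Programming Computation 17, 265--306.

\bibitem[{Duguet et~al.(2026)}]{duguet}
Duguet, A., Ngueveu, S.U., Lamothe, F., 2026.
On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint.
arXiv:2609.28794.

\bibitem[{Johnson(1974)}]{johnson}
Johnson, D.S., 1974.
Fast algorithms for bin packing.
Journal of Computer and System Sciences 8, 272--314.

\bibitem[{Rebennack and Kallrath(2015)}]{rebennack}
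Rebennack, S., Kallrath, J., 2015.
Continuous piecewise linear delta-approximations for univariate functions: computing minimal breakpoint systems.
Journal of Optimization Theory and Applications 167, 617--643.

\bibitem[{Rossi et~al.(2014)}]{rossi}
Rossi, R., Tarim, S.A., Prestwich, S., Hnich, B., 2014.
Piecewise linear lower and upper bounds for the standard normal first order loss function.
Applied Mathematics and Computation 231, 489--502.

\bibitem[{Rote(1992)}]{rote}
Rote, G., 1992.
The convergence rate of the Sandwich algorithm for approximating convex functions.
Computing 48, 337--361.

\bibitem[{Takazawa(2023)}]{takazawa}
Takazawa, Y., 2023.
Precomputable trade-off between error and breakpoints in piecewise linearization for first-order loss functions.
arXiv:2309.10666.

\end{thebibliography}

\end{document}
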